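# A NEARLY QUADRATIC WORST-CASE DIMENSION BOUND FOR CAPTURING DIVERGENCE MAXIMIZERS BY INTERACTIONS OF BOUNDED ORDER

Claude

*Autonomous unpublished manuscript*

Ay showed that the projectable local maximizers of the Kullback–Leibler divergence from a $d$-dimensional exponential family lie in the closure of an exponential family of dimension $O(d^2)$. Matúš and Ay lowered this to $3d+2$. We show that the quadratic bound is optimal in the worst case, up to logarithmic factors, when the second family may use only interactions of bounded order. We construct $d$-dimensional families of factorizable distributions, on very many binary units, for which every fixed order $k$ requires dimension $\Omega_k(d^2/\ln^k d)$. Order four and dimension $(\frac16+o(1))d^2$ suffice for every $d$-dimensional exponential family of factorizable distributions on binary units. For the local maximizers of the multi-information of $N$ binary units, we prove the weaker lower bound $N^{1+1/(2k)-o(1)}$ at fixed order $k$. This still excludes families of linear dimension and bounded order.

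*AMS subject classifications.* 62B10, 94A17, 52B05, 05D10.

*Key words and phrases.* Exponential family, Kullback–Leibler divergence, multi-information, interaction order, neighborly polytope, Ramsey theory.

## 1. Introduction.

**1.1. *The motivation.*** In [3], Ay studied the distributions that are locally farthest from an exponential family $\mathcal E$ of dimension $d$. His Theorem 3.5 places all projectable ones in the closure of a family $\mathcal E^*\supset\mathcal E$ of dimension at most $\frac12(d^2+7d+4)$. The family $\mathcal E^*$ is meant to serve as a parameter set for a learning system, and Section 3.4 of [3] asks for more explicit constructions.

Two improvements are known. Matúš and Ay [14] reduced the dimension to $3d+2$, without restricting how many units may interact. Kahle [11] showed that the family of all interactions of order at most $k$ approximates every distribution with fewer than $2^k$ atoms. This makes the order logarithmic in $d$, but the dimension is large.

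Ay and Knauf [4] asked whether low dimension and low order can be achieved together. For the *global* maximizers of the multi-information of $N$ binary units, they showed that $N-1$ pair interactions suffice. We treat *local* maximizers, for which the two requirements turn out to conflict.

**1.2. *An illustration.*** To approximate a distribution with support $\Sigma\subset\{0,1\}^N$, an exponential family needs a nonnegative energy function with zero set $\Sigma$. With $t(\omega)=\sum_i2^i\omega_i$, one can take

$$\prod_{\sigma\in\Sigma}\big(t(\omega)-t(\sigma)\big)^2 .$$

Thus dimension $2s$ suffices for all supports of size $s$, but up to $2s$ units interact.

At low order, averaging creates obstructions. A quadratic function of three binary units has the same mean on $\{000,011,101,110\}$ as on the whole cube. If it is nonnegative and vanishes at these four points, it vanishes everywhere.

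We find an obstruction of this kind for every $\lambda$-dimensional space of functions of bounded degree on sufficiently many units. It consists of about $\sqrt\lambda$ points, up to logarithmic factors. The points can be chosen affinely independent, which allows them to occur together in the support of a local maximizer.

**1.3. *The results.*** For every $d\ge2$, we construct a $d$-dimensional family of factorizable distributions whose local maximizers require dimension $\Omega_k(d^2/\ln^kd)$ at order $k$ (Theorem 3.1). The number of units in this example is extremely large compared with $d$. For families of factorizable distributions on binary units, a quadratic upper bound holds from order four on (Theorem 3.2). So within this class, the exponent $2$ in Ay's theorem is the correct worst-case exponent at every fixed order $k\ge4$. It changes from $2$ to $1$ at orders $(\ln d)^{1+o(1)}$ (Corollary 3.3).

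The same nearly quadratic law holds for local maximizers of the multi-information with a bounded number of atoms, when there are sufficiently many units (Theorem 3.5). For all local maximizers of the multi-information of $N$ binary units, we obtain a superlinear lower bound in $N$ at every fixed order (Theorem 3.6). We do not determine the correct exponent in this last case.

## 2. Notation and preliminaries.

Let $\Omega=\{0,1\}^N$. We write $\bar{\mathcal P}(\Sigma)$ for the distributions supported in $\Sigma\subset\Omega$, and $\mathcal P(\Sigma)$ for those with support equal to $\Sigma$. A positive function $p_0$ and a map $v=(v_1,\dots,v_d):\Omega\to\mathbb R^d$ generate the exponential family

$$\mathcal E=\big\{p_0\,e^{\langle\theta,v\rangle-\psi(\theta)}:\theta\in\mathbb R^d\big\},\qquad \psi(\theta)=\ln\sum_\omega p_0(\omega)e^{\langle\theta,v(\omega)\rangle}.$$

Put $L(\mathcal E)=\operatorname{span}\{1,v_1,\dots,v_d\}$. We take these functions linearly independent, so that $\dim\mathcal E=d=\dim L(\mathcal E)-1$.

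With the Shannon entropy $H$ and the convex conjugate $\psi^*$, the divergence from $\mathcal E$ is

$$D_{\mathcal E}(p):=\inf_{q\in\mathcal E}D(p\|q)=-H(p)-\mathbb E_p\ln p_0-\psi^*(\mathbb E_pv).\tag{2.1}$$

We call $p$ *projectable* if the infimum is attained. This happens exactly when $\mathbb E_pv$ is interior to the convex hull of $v(\Omega)$. Local maximizers are taken in $\bar{\mathcal P}(\Omega)$. A family *captures* a distribution if its closure contains it.

Every function on $\Omega$ is a unique linear combination of the monomials $\omega_A=\prod_{i\in A}\omega_i$, and this defines its degree. An exponential family has *order at most $k$* if all functions in $L(\mathcal E)$ have degree at most $k$. No condition is placed on $p_0$.

MAIN EXAMPLE, PART 1. Let $\mathcal F^{(k)}$ be generated by $p_0=1$ and all functions of degree at most $k$. Every exponential subfamily of $\mathcal F^{(k)}$ has order at most $k$. The family $\mathcal F=\mathcal F^{(1)}$ consists of the positive factorizable distributions and has dimension $N$. The divergence from it is the multi-information

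$$D_{\mathcal F}(p)=\sum_{i=1}^NH(p_i)-H(p),\tag{2.2}$$

where the $p_i$ are the marginals of $p$.

Our bounds involve two quantities. For $k\ge1$ and $d\ge2$, put

$$B_k(d)=\frac{d^2}{4\,\big(8k(k+1)\log_2d\big)^k}.$$

For $j\ge2$ and $s\ge1$, put

$$U_j(s)=\binom{m+2+2j}{2j}-1,\qquad\text{where } m\ge0 \text{ is least with }\binom{m+j}{j}\ge s.\tag{2.3}$$

For fixed $j$ and $s\to\infty$, we have $m\sim(j!\,s)^{1/j}$ and hence $U_j(s)\sim s^2/\binom{2j}{j}$.

## 3. Results and applications.

NOTE. The proofs are collected in Section 4.

**3.1. *The main results.***

THEOREM 3.1. *For every $d\ge2$ there are an integer $N$ and a $d$-dimensional exponential family $\mathcal E\subset\mathcal F$ on $\{0,1\}^N$ with the following property. For every $k\ge1$, each exponential family $\mathcal E^*$ of order at most $k$ that captures all projectable local maximizers of $D_{\mathcal E}$ satisfies*

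$$\dim\mathcal E^*>B_k(d)-1.$$

The theorem does not assume that $\mathcal E^*$ contains $\mathcal E$. The generators of $\mathcal E^*$ may be arbitrary real combinations of interactions of order at most $k$.

THEOREM 3.2. *Let $j\ge2$, and let $\mathcal E\subset\mathcal F$ be a $d$-dimensional exponential family on any number of binary units. Then some exponential family $\mathcal E^*$ with*

$$\mathcal E\subset\mathcal E^*\subset\mathcal F^{(2j)},\qquad\dim\mathcal E^*\le d+U_j(d+1),$$

*captures all local maximizers of $D_{\mathcal E}$.*

For a given $\mathcal E$, consider the least dimension of a family $\mathcal E^*\supset\mathcal E$ of order at most $k$ that captures all local maximizers of $D_{\mathcal E}$. Let $\Delta_k(d)$ be the supremum of this number over all $N$ and all $d$-dimensional $\mathcal E\subset\mathcal F$.

COROLLARY 3.3. *The following hold as $d\to\infty$.*

(i) *For fixed $k\ge4$ and $j=\lfloor k/2\rfloor$, there is $c_k>0$ with*
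$$c_k\frac{d^2}{\ln^kd}\le\Delta_k(d)\le(1+o(1))\binom{2j}{j}^{-1}d^2.$$

(ii) *If $4\le k=o(\ln d/\ln\ln d)$, then $\Delta_k(d)=d^{2-o(1)}$.*

(iii) *If $k/\ln d\to\infty$, then $\Delta_k(d)=d^{1+o(1)}$.*

REMARK 3.4. Geometrically, Theorem 3.1 limits how neighborly a polynomial image of the cube can be. Neighborly embeddings without a degree restriction are studied in [12]. For quadratic maps on Euclidean space, a square-root law is familiar from the Barvinok–Pataki rank bound [5]. Ramsey's theorem was combined with neighborliness in [2] and [17] to bound the size of conic lifts. Our obstructions are, on a suitable subcube, *sets of uniqueness* for nonnegative functions in the sense of [8].

**3.2. *Applications to the multi-information.***

MAIN EXAMPLE, PART 2. The family in Theorem 3.1 is built for the purpose. The same obstruction also occurs among the maximizers of (2.2).

THEOREM 3.5. *For every $s\ge3$ there is $N_0$ such that the following holds for $N\ge N_0$ and all $k\ge1$. If an exponential family of order at most $k$ captures all projectable local maximizers of $D_{\mathcal F}$ with at most $2s$ atoms, then its dimension exceeds $B_k(s)-1$.*

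*Conversely, for all $N$ and $j\ge2$, these maximizers are captured by an exponential subfamily of $\mathcal F^{(2j)}$ of dimension at most $U_j(2s)$.*

Since $N_0$ grows very fast, bounds in terms of $N$ need a different argument.

THEOREM 3.6. *Let $\mathcal F^*$ be an exponential family on $\{0,1\}^N$ that captures all projectable local maximizers of $D_{\mathcal F}$.*

(i) *If $\mathcal F^*$ has order at most $k$ and $N$ is sufficiently large in terms of $k$, then, with a constant $c_k>0$,*
$$\dim\mathcal F^*\ge c_k\,\frac{N^{1+1/(2k)}}{(\ln N)^{(k+7)/2}}.$$

(ii) *If $\mathcal F^*$ is generated by indicator functions, of any degree, and $N$ is sufficiently large, then $\dim\mathcal F^*\ge cN^2/\ln N$ with an absolute constant $c>0$.*

By (i), the dimension $3N+2$ of [14] cannot be achieved at bounded order, so the result of [4] does not extend from global to local maximizers. Part (ii) applies to the families $\mathcal E_{\mathscr A}$ of [3], Section 3.2. Within that class, Ay's bound $N^2$ can be improved by at most a logarithmic factor.

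**3.3. *Problems and comments.*** (i) We do not know whether the logarithmic factor in Corollary 3.3(i) is needed.

(ii) For all local maximizers of $D_{\mathcal F}$ and fixed $k\ge4$, the optimal dimension lies between $N^{1+1/(2k)-o(1)}$ and $O(N^2)$. The exponent remains open.

(iii) The example in Theorem 3.1 has a nonuniform reference distribution, and its number of units comes from the Graham–Rothschild theorem. It would be interesting to find an example with polynomially many units.

## 4. Proofs.

The first lemma collects standard facts. Part (b) is the support argument of [3] and [14]. Part (c) rests on the infinite boundary slope of the entropy, as in [13].

LEMMA 4.1. *Let $\mathcal E$ be generated by $p_0$ and $v$, and let $p$ have support $\Sigma$.*

(a) *If $\mathcal E$ captures $p$, then some nonnegative $z\in L(\mathcal E)$ has zero set $\Sigma$.*

(b) *If $p$ is a local maximizer of $D_{\mathcal E}$, then the vectors $v(\omega)$, $\omega\in\Sigma$, are distinct and affinely independent.*

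(c) *If $p$ is projectable and locally maximizes $D_{\mathcal E}$ on $\mathcal P(\Sigma)$, then it is a local maximizer on $\bar{\mathcal P}(\Omega)$.*

PROOF. (a) Let $q_n\in\mathcal E$ tend to $p$. The functions $f_n=\ln(q_n/p_0)\in L(\mathcal E)$ are bounded on $\Sigma$ and tend to $-\infty$ elsewhere. A fixed linear right inverse of the restriction $L(\mathcal E)\to L(\mathcal E)|_\Sigma$ gives a bounded sequence $g_n\in L(\mathcal E)$ with $g_n=f_n$ on $\Sigma$. Take $z=g_n-f_n$ for large $n$.

(b) Otherwise $p$ is interior to a segment on which the mean of $v$ is constant. By (2.1), $D_{\mathcal E}$ is strictly convex on this segment.

(c) A distribution near $p$ and outside $\mathcal P(\Sigma)$ has the form $p'=(1-t)p''+tr$. Here $t>0$ is small, $p''\in\mathcal P(\Sigma)$ is near $p$, and $r$ is supported outside $\Sigma$. We have
$$H(p')\ge H(p'')-t\ln|\Omega|-t\ln t.$$
The convex function $\psi^*$ is Lipschitz near the interior point $\mathbb E_pv$. Hence (2.1) gives
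$$D_{\mathcal E}(p')\le D_{\mathcal E}(p'')+t\ln t+Ct,$$
which is at most $D_{\mathcal E}(p)$ for $p'$ close enough to $p$. □

An *$n$-dimensional subcube* of $\{0,1\}^N$ is a map $\phi:\{0,1\}^n\to\{0,1\}^N$ whose coordinates are constants or variables $y_1,\dots,y_n$. Every variable must occur, and the first occurrences must be in the order $y_1,\dots,y_n$. Subcubes extend to injective affine maps and are closed under composition. Composing a function with a subcube does not raise its degree. We use the following result.

THE GRAHAM–ROTHSCHILD THEOREM [10]. *Given $m\le n$ and a number of colors, the following holds for all sufficiently large $N$. For every coloring of the $m$-dimensional subcubes of $\{0,1\}^N$, there is an $n$-dimensional subcube $\phi$ such that $\phi\circ\tau$ has the same color for all $m$-dimensional subcubes $\tau$ of $\{0,1\}^n$.*

Let $\mathscr H(k,M)$ be the collection of all sets $A$ of positive integers with $|A|\le k$ and $\prod_{a\in A}a\le M$. The next lemma forces monomials into this collection. The one after it integrates all such monomials with about $\sqrt M$ points.

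LEMMA 4.2. *Let $n>k$ and $\lambda\ge1$, and let $f:\{0,1\}^n\to\mathbb R$ have degree at most $k$. Suppose that for each $j=1,\dots,k$, the functions $f\circ\tau$, with $\tau$ an $(n-j)$-dimensional subcube, span a space of dimension at most $\lambda$. Then every monomial $y_A$ of $f$ satisfies*
$$A\in\mathscr H\big(k,(k(k+1))^k\lambda\big).$$

PROOF. Let $A=\{a_1,\dots,a_j\}$ with $j\ge1$. Write $f=g\,y_A+f'$, where $g\ne0$ depends only on the variables outside $A$, and every monomial of $f'$ misses a variable of $A$. Let $y_B$ be a monomial of $g$ of maximal degree. Then $|A\cup B|\le k$.

Let $C_i$ consist of the constant $1$ and the variables $y_b$ with $b<a_i$ and $b\notin A\cup B$. Then
$$|C_i|\ge\max\{1,a_i-k+1\}\ge a_i/k.$$
Choose $t_i\in C_i$ for each $i$. For $J\subset\{1,\dots,j\}$, substitute $y_{a_i}=t_i$ if $i\in J$, and $y_{a_i}=0$ otherwise. A variable is only ever copied to a later position. So this substitution is an $(n-j)$-dimensional subcube $\tau_J$, parametrized by the variables outside $A$ in their natural order. The alternating sum removes $f'$:
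$$\sum_J(-1)^{j-|J|}f\circ\tau_J=g\,t_1\cdots t_j=g\,y_T,$$
where $T$ is the set of indices of the variables among $t_1,\dots,t_j$.

Taking successive differences in the variables of $B$ maps $g\,y_T$ to a fixed nonzero multiple of $y_T$. The functions $g\,y_T$ for distinct $T$ are therefore linearly independent. Each $T$ arises from at most $(j+1)^j$ tuples $(t_i)$. Thus
$$\lambda\ge(j+1)^{-j}\prod_i(a_i/k),$$
which gives the assertion. □

The following construction uses Goppa's derivative argument [9] with locators of different degrees, as in the generalized Goppa codes of [6]. Passing from a code to a small sample space is standard [1].

LEMMA 4.3. *Let $d\ge2$, and let $M$ be an integer with $1\le M\le d^2/(4(8\log_2d)^k)$. There is a list of at most $d$ points of $\{0,1\}^M$ on which every $y_A$, $A\in\mathscr H(k,M)$, has mean $2^{-|A|}$.*

PROOF. Put $r=\lfloor\log_2d\rfloor$ and fix an irreducible $g\in\mathbb F_2[X]$ of degree $r$. List the other irreducible polynomials as $\pi_1,\pi_2,\dots$, with nondecreasing degrees $b_i$.

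We claim that $2^{b_i}\le2ib_i$. This is clear if $b_i=1$. If $b=b_i\ge2$, then $X^{2^{b-1}}-X$ is a product of distinct irreducibles of degree at most $b-1$. They all occur among $g,\pi_1,\dots,\pi_{i-1}$, so $2^{b-1}\le i(b-1)$, as claimed.

Since $b\le2^{b/2+1}$ for all $b\ge1$, the claim gives $b_i\le2\log_2(4i)\le4\log_2d$ for $i\le M$. Hence
$$2^{b_i}\le8i\log_2d\qquad(i\le M).\tag{4.1}$$

In the field $\mathbb F_2[X]/(g)$, put $h_i=\pi_i'/\pi_i$. Let $A\in\mathscr H(k,M)$ be nonempty, and put $P=\prod_{i\in A}\pi_i$. Then $\sum_{i\in A}h_i=P'/P$, and (4.1) gives
$$2^{\deg P}\le(8\log_2d)^kM\le d^2/4<2^{2r}.$$
As $P$ is squarefree and nonconstant, $P'\ne0$. Every derivative in $\mathbb F_2[X]$ is a square. If $g$ divided $P'$, then so would $g^2$, contrary to $\deg P<2r$. Thus $\sum_{i\in A}h_i\neq0$.

The same holds for every nonempty subset of $A$, so the $h_i$, $i\in A$, are linearly independent over $\mathbb F_2$. Now list the points $(u(h_1),\dots,u(h_M))$, where $u$ runs through the $2^r\le d$ linear functionals from the field to $\mathbb F_2$. Their coordinates in $A$ are uniformly distributed on $\{0,1\}^A$. □

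PROPOSITION 4.4. *Let $d\ge2$, and let $\lambda$ be an integer with $1\le\lambda\le B_k(d)$. There are $M$ and $y^1,\dots,y^d\in\{0,1\}^M$ such that the following holds for every $n\ge M$ and all $N$ sufficiently large in terms of $n,d,k$.*

*For every space $L$ of functions of degree at most $k$ on $\{0,1\}^N$ with $\dim L\le\lambda$, there is an $n$-dimensional subcube $\phi$ with this property: if $w^1,\dots,w^d\in\{0,1\}^{n-M}$ and a nonnegative $z\in L$ vanishes at all points $\phi(y^i,w^i)$, then $z\circ\phi=0$.*

PROOF. Put $M=(k(k+1))^k\lambda$, so that $M>k$. Take the list of Lemma 4.3 and extend it arbitrarily to $d$ points. Fix $n\ge M$ and $\varepsilon>0$.

For $j=1,\dots,k$, the orthogonal projectors of rank at most $\lambda$ on $\mathbb R^{\{0,1\}^{n-j}}$ form a compact set. Split it into finitely many parts of diameter at most $\varepsilon$ in operator norm. Color an $(n-j)$-dimensional subcube $\chi$ of $\{0,1\}^N$ by the part containing the projector onto $L\circ\chi$. The number of colors does not depend on $N$ or $L$.

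Apply the Graham–Rothschild theorem successively to these $k$ colorings. For $N\ge N(\varepsilon)$, we obtain an $n$-dimensional subcube $\phi$ that is homogeneous for all of them. So there are projectors $\Pi_j$ of rank at most $\lambda$ with
$$\|(I-\Pi_j)(f\circ\tau)\|\le\varepsilon\|f\circ\tau\|\le\varepsilon\|f\|\tag{4.2}$$
for all $f\in L\circ\phi$ and all $(n-j)$-dimensional subcubes $\tau$ of $\{0,1\}^n$. The norms here are Euclidean.

Suppose the proposition fails for arbitrarily large $N$. For each $\varepsilon=1/\nu$, take a counterexample with $N\ge N(\varepsilon)$ and choose $\phi$ as above. We get points $w^i$ and a nonnegative $f_\nu\in L\circ\phi$ of norm one that vanishes at all $(y^i,w^i)$. Along a subsequence, the $w^i$ are constant, the projectors converge, and $f_\nu\to f$. The limit $f$ is nonnegative, has norm one and degree at most $k$, and vanishes at all $(y^i,w^i)$.

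By (4.2), $f$ satisfies the hypothesis of Lemma 4.2. All its monomials therefore belong to $\mathscr H(k,M)$. In particular, $f$ depends only on the first $M$ variables. By Lemma 4.3, its mean on the cube equals its mean on the original list, which is zero. Since $f\ge0$, this gives $f=0$, a contradiction. □

PROOF OF THEOREM 3.1. The assertion is trivial when $B_k(d)<1$, which leaves finitely many $k$. Choose $N_1\ge d$ so large that Proposition 4.4 applies on $\{0,1\}^{N_1}$ for each of these $k$, with $\lambda=\lfloor B_k(d)\rfloor$ and $n=M+d$.

*The family.* Let $\mathscr T$ be the set of affinely independent $d$-element subsets of $\{0,1\}^{N_1}$. Choose an affine map $\alpha:\mathbb R^{N_1}\to\mathbb R^d$ that sends every $T\in\mathscr T$ to a linear basis. This is possible because each of the finitely many determinants is a nonzero polynomial in the coefficients of $\alpha$. Write $\alpha(x)=W_1x+W_2(\mathbf 1-x)$ with matrices $W_1,W_2$.

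Take $N=2N_1+|\mathscr T|$ units, with configurations $\omega=(x,x',u)$, where $u=(u_T)_{T\in\mathscr T}$. Define
$$v(\omega)=W_1x+W_2x'-\sum_{T\in\mathscr T}u_T\sum_{t\in T}\alpha(t),\qquad p_0(\omega)=\varepsilon^{|x|+|x'|+N_1|u|}.$$
Here $|\cdot|$ counts ones, and $\varepsilon>0$ is chosen below. Since $v$ is linear and $p_0$ is a product, the generated family $\mathcal E$ lies in $\mathcal F$.

Put $\iota(x)=(x,\mathbf 1-x,0)$ and
$$\Sigma_T=\iota(T)\cup\{(0,0,e_T)\},$$
where $e_T$ is a unit vector. The map $v$ sends $\Sigma_T$ to the vertices of a $d$-simplex with barycenter $0$. In particular, $\dim\mathcal E=d$.

*The maximizers.* On $\Sigma_T$, the function $p_0$ equals $\varepsilon^{N_1}$. On $\bar{\mathcal P}(\Sigma_T)$, the divergence therefore differs by a constant from
$$\Phi(p)=-H(p)-\psi^*(\mathbb E_pv).$$
The configuration $0$ contributes $1$ to the sum defining $\psi$. Hence $\psi\ge0$, and $\psi\to0$ locally uniformly as $\varepsilon\to0$. The first fact gives $\psi^*(0)\le0$, so $\Phi\ge-\ln(d+1)$ at the uniform distribution on $\Sigma_T$.

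There is $\delta>0$, independent of $\varepsilon$ and $T$, such that $\|\mathbb E_pv\|\ge\delta$ on the relative boundary of $\bar{\mathcal P}(\Sigma_T)$. Choose $R$ with $R\delta>1+\ln(d+1)$. Then choose $\varepsilon$ so that $\psi(\theta)\le1$ for $\|\theta\|=R$. On the relative boundary we get
$$\Phi\le-R\delta+1<-\ln(d+1).$$
The maximum of $\Phi$ is thus attained in $\mathcal P(\Sigma_T)$. The mean of $v$ at such a point is interior to the simplex, so the point is projectable. By Lemma 4.1(c), every $\Sigma_T$ is the support of a projectable local maximizer.

*The dimension.* Suppose $\mathcal E^*$ has order at most $k$, captures these maximizers, and satisfies $\dim\mathcal E^*+1\le B_k(d)$. Apply Proposition 4.4 to $L=L(\mathcal E^*)\circ\iota$, with $w^i=e_i\in\{0,1\}^d$. The points $\phi(y^i,e_i)$ are affinely independent, so they form a set $T\in\mathscr T$.

By Lemma 4.1(a), some nonnegative $z\in L(\mathcal E^*)$ has zero set $\Sigma_T$. Then $z\circ\iota$ has zero set $T$. By Proposition 4.4, it also vanishes on the $2^n>d$ points of the image of $\phi$. This is a contradiction. □

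PROOF OF THEOREM 3.2. We follow the sum-of-squares method of [3], using a Veronese map of a generic projection (compare [2] and [12]). Fix $s$ and let $m$ be as in (2.3). Call a nonempty set $\Sigma\subset\Omega$ *admissible* if it is affinely independent in $\mathbb R^N$ and has at most $s$ points.

For an affine map $\varphi:\mathbb R^N\to\mathbb R^{m+2}$, let $V_i$ be the space of functions $P\circ\varphi$ on $\Omega$, where $P$ is a polynomial of degree at most $i$. We claim that $\varphi$ can be chosen so that $V_j$ interpolates arbitrary values on every admissible $\Sigma$, and also on $\Sigma\cup\{x\}$ for every $x\in\Omega\setminus\Sigma$. Each requirement is the nonvanishing of some minor, which is a polynomial in the coefficients of $\varphi$. It therefore suffices to satisfy them one at a time.

Polynomials of degree at most $j$ on $\mathbb R^m$ interpolate on some set of $\binom{m+j}{j}\ge s$ points. By affine independence, the first $m$ coordinates of $\varphi$ can map $\Sigma$ injectively into this set. As the last two coordinates, take affine functions $\ell_1,\ell_2$ whose product vanishes on $\Sigma$ but not at $x$:

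- If $x\notin\operatorname{aff}\Sigma$, take $\ell_1=\ell_2$ vanishing on $\Sigma$ and not at $x$.
- Otherwise $x$ has at least two nonzero barycentric coordinates with respect to $\Sigma$. Take affine extensions of two such coordinates.

Since $j\ge2$, the product $\ell_1\ell_2$ lies in $V_j$. This proves the claim.

Let $p$ have admissible support $\Sigma$, and let $p_0$ be positive. Choose $f\in V_j$ equal to $\ln(p/p_0)$ on $\Sigma$. For each $x\notin\Sigma$, choose $f_x\in V_j$ vanishing on $\Sigma$ and not at $x$. Then $z=\sum_xf_x^2\in V_{2j}$ has zero set $\Sigma$. The normalizations of $p_0e^{f-\beta z}$ tend to $p$ as $\beta\to\infty$. Thus $p_0$ and $V_{2j}$ generate a family of dimension at most $U_j(s)$ that captures every distribution with admissible support.

For $\mathcal E\subset\mathcal F$, both $v$ and $\ln p_0$ are affine. By Lemma 4.1(b), all local maximizers have admissible support with $s=d+1$. Take $\mathcal E^*$ to be generated by $p_0$ and $L(\mathcal E)+V_{2j}$. □

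PROOF OF COROLLARY 3.3. Part (i) follows from Theorems 3.1 and 3.2. In (ii), we have $B_k(d)=d^{2-o(1)}$ and $\Delta_k(d)\le\Delta_4(d)=O(d^2)$.

For (iii), put $s=d+1$ and $j=\min\{\lfloor k/2\rfloor,\lfloor\ln^2d\rfloor\}$. Since $j/\ln d\to\infty$ and $\binom{i+j}{j}\ge(j/i)^i$, the number $m$ in (2.3) is $o(\ln d)$. By the minimality of $m$,
$$U_j(s)<\prod_{i=1}^{m+2}\Big(1+\frac{2j}{i}\Big)\le2^{m-1}\binom{m-1+j}{j}(2j+1)^3\le2^m s\,(2j+1)^3=d^{1+o(1)}.$$
Finally, $\Delta_k(d)\ge d$ by definition. □

We now turn to the multi-information.

LEMMA 4.5. *Let $a^1,\dots,a^t\in\{0,1\}^N$, and put $c_l=(2a^i_l-1)_{i\le t}\in\{\pm1\}^t$ for $l=1,\dots,N$. Suppose that every $c_l$ is orthogonal to $\mathbf 1$ and that*
$$\sum_{l=1}^N\langle c_l,h\rangle^2>t\|h\|^2\qquad\text{for all } h\perp\mathbf 1,\ h\ne0.\tag{4.3}$$
*Then the points are distinct, and the uniform distribution on them is a projectable local maximizer of $D_{\mathcal F}$.*

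PROOF. Taking $h=e_i-e_{i'}$ shows that the points are distinct. The marginals are uniform, so the distribution is projectable. For $p(a^i)=1/t+h_i$ with $h\perp\mathbf 1$, expansion of (2.2) gives
$$D_{\mathcal F}(p)=N\ln2-\ln t-\frac12\sum_l\langle c_l,h\rangle^2+\frac t2\|h\|^2+O(\|h\|^3).$$
Now apply (4.3) and Lemma 4.1(c). □

PROOF OF THEOREM 3.5. The upper bound follows from Lemma 4.1(b) and the construction in the proof of Theorem 3.2, with $2s$ in place of $s$ and $p_0=1$.

For the lower bound, again only finitely many $k$ matter. Consider the following vectors in $\mathbb R^s\times\mathbb R^s$, with indices modulo $s$:
$$\gamma_i=(2e_i-\mathbf 1,\ \mathbf 1-2e_i),\qquad\tilde\gamma_i=(2e_i-\mathbf 1,\ \mathbf 1-2e_{i-1}).$$
They span the space of vectors with sum zero. Indeed, the differences $\gamma_i-\tilde\gamma_i$ span the zero-sum vectors of the second factor. The differences $\gamma_i-\gamma_{i'}$ then give those of the first factor, and $\sum_i\gamma_i=(2-s)(\mathbf 1,-\mathbf 1)\ne0$. So there is $Q=Q(s)\ge1$ such that (4.3) holds with $t=2s$ whenever each of these vectors occurs at least $Q$ times among the $c_l$.

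Suppose a capturing family $\mathcal E^*$ of order at most $k$ has $\dim\mathcal E^*+1\le B_k(s)$. Apply Proposition 4.4 to $L(\mathcal E^*)$ with $d=s$ and $n=M+2Qs$. Let $w^i$ consist of $2Q$ blocks, each equal to $e_i\in\{0,1\}^s$, and put $a^i=\phi(y^i,w^i)$ for $i\le s$.

Define $a^{s+i}$ as follows. On the coordinates of $\phi$ that carry a variable from the last $Q$ blocks, it is the complement of the cyclic successor of $a^i$ in $a^1,\dots,a^s$. On all other coordinates, it is the complement of $a^i$.

Every $c_l$ has sum zero, and each $\gamma_i$ and $\tilde\gamma_i$ occurs at least $Q$ times. By Lemmas 4.5 and 4.1(a), some nonnegative $z\in L(\mathcal E^*)$ vanishes exactly at $a^1,\dots,a^{2s}$. By Proposition 4.4, it has at least $2^n>2s$ zeros, a contradiction. □

For Theorem 3.6, let $\|\cdot\|_q$ denote the $L^q$ norm for the uniform distribution on $\Omega$, and let $G$ be a standard Gaussian vector. We use the following results.

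**(R1)** *Hypercontractivity* ([16], Theorem 9.21). If $f$ has degree at most $k$ and $q\ge2$, then $\|f\|_q\le(q-1)^{k/2}\|f\|_2$.

**(R2)** *Sudakov's inequality* [19]. If $x_1,\dots,x_J$ have mutual Euclidean distances at least $\rho$, then $\mathbb E\max_i\langle G,x_i\rangle\ge c\rho\sqrt{\ln J}$.

**(R3)** *The $MM^*$ estimate* of Bizeul and Klartag ([7], Corollary 1.7 and (15), which use [15]). Every convex body in $\mathbb R^n$, $n\ge2$, has an invertible affine image $K'$ with $0$ in its interior such that
$$\mathbb E\|G\|_{K'}\cdot\mathbb Eh_{K'}(G)\le Cn\ln^3n.$$
Here $\|\cdot\|_{K'}$ is the gauge and $h_{K'}$ the support function.

**(R4)** *Sums of random matrices* [18]. For independent positive semidefinite $n\times n$ matrices $T_i$, $n\ge2$,
$$\mathbb E\Big\|\sum_iT_i\Big\|\le C\Big(\Big\|\sum_i\mathbb ET_i\Big\|+\ln n\cdot\mathbb E\max_i\|T_i\|\Big).$$

**(R5)** *The smallest singular value* ([19], Theorem 4.6.1). Let $c_1,\dots,c_N$ be independent, centered, isotropic vectors in $\mathbb R^t$ with subgaussian norm at most $\kappa$. If $N\ge C(\kappa)t$, then with probability at least $1/2$ we have $\sum_l\langle c_l,h\rangle^2\ge N\|h\|^2/4$ for all $h$.

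PROPOSITION 4.6. *Let $L$ be a space of functions of degree at most $k$ on $\Omega$, with $1\in L$ and $\dim L=n+1$. Let $a^1,\dots,a^s$ be independent uniform points, with $s$ sufficiently large in terms of $k$. Suppose that with probability at least $1/2$, some nonzero nonnegative $z\in L$ vanishes at all of them. Then*
$$n\ge c_k\,s^{1+1/(2k)}(\ln s)^{-(k+7)/2}.$$

PROOF. Constants $c,C>0$ depend only on $k$. We may assume $n\le s^2$. Let $K$ be the set of nonnegative $z\in L$ with mean one. It is an $n$-dimensional convex body. By Hölder's inequality and (R1) with $q=4$, every $z\in K$ has $\|z\|_2\le3^k$.

The quantity $\sup_{z\in K}(1-\frac1s\sum_iz(a^i))$ is nonnegative, and it equals one with probability at least $1/2$. Let $g_i$ be independent standard Gaussians. Symmetrization and the comparison of random signs with Gaussians give
$$\Gamma:=\mathbb E\sup_{z\in K}\sum_ig_iz(a^i)\ge\frac{s}{2\sqrt{2\pi}}\ge\frac s6.\tag{4.4}$$

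Put $R=\lfloor s/(24\cdot3^k)^2\rfloor$. For any space $V$ of functions with $\dim V\le R$, the Cauchy–Schwarz inequality in an orthonormal basis gives
$$\mathbb E\sup_{f\in V,\ \|f\|_2\le2\cdot3^k}\ \sum_ig_if(a^i)\le2\cdot3^k\sqrt{sR}\le\frac s{12}.\tag{4.5}$$
If $n\le R$, this would apply to $K-1$ and contradict (4.4). Hence $n>R$.

By (R3) and a rescaling, there are an interior point $\bar z$ of $K$ and a basis $F=(f_1,\dots,f_n)$ of the mean-zero functions in $L$ such that $K'=\{t:\bar z+\langle t,F\rangle\ge0\}$ satisfies
$$\mathbb E\|G\|_{K'}=1,\qquad\mathbb Eh_{K'}(G)\le Cn\ln^3n.$$
After a rotation, the $f_i$ are orthogonal, with $L^2$ norms $\sigma_1\ge\dots\ge\sigma_n$. The function $\bar z$ is strictly positive. By the symmetry of $G$, the first equation reads
$$\mathbb E\max_{a\in\Omega}\Big\langle G,\frac{F(a)}{\bar z(a)}\Big\rangle=1.\tag{4.6}$$

We next show that
$$\sigma_l^2\le Cl^{-1-1/k}\qquad(R<l\le n).\tag{4.7}$$
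Put $Y=(f_i/\sigma_i)_{i\le l}$. The function $\|Y\|^2$ has mean $l$ and, by (R1), $L^2$ norm at most $3^kl$. By the Paley–Zygmund and Markov inequalities, the set
$$\Lambda=\{a:\|Y(a)\|^2\ge l/2,\ \bar z(a)\le8\cdot9^k\}$$
has probability at least $9^{-k}/8$.

For a unit vector $e$, the function $\langle e,Y\rangle$ has $L^2$ norm one and degree at most $k$. Using (R1) with $q$ a small multiple of $l^{1/k}$, we get
$$\mathbb P\big(\langle e,Y\rangle\ge\sqrt{l/8}\big)\le\exp(-cl^{1/k}).$$
So the points $a\in\Lambda$ for which $Y(a)$ lies within angle $\pi/3$ of a given direction have probability at most $\exp(-cl^{1/k})$. After decreasing $c$, a greedy choice yields at least $\exp(cl^{1/k})$ points of $\Lambda$ whose vectors $Y(a)$ have mutual angles at least $\pi/3$.

For these points, the vectors $Y(a)/\bar z(a)$ have lengths at least $c\sqrt l$, and hence mutual distances at least $c\sqrt l$. The vectors $F(a)/\bar z(a)$ then have mutual distances at least $c\sigma_l\sqrt l$. Now (R2) and (4.6) give $1\ge c\sigma_l\,l^{1/2+1/(2k)}$, which is (4.7).

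Let $\tilde F=(0,\dots,0,f_{R+1},\dots,f_n)$. By (4.7), the function $\|\tilde F\|^2$ has mean at most $Cs^{-1/k}$. By (R1) and the triangle inequality, its $L^q$ norm is at most $(2q)^k$ times its mean. Taking $q=\ln s$ gives
$$\mathbb E\max_{i\le s}\|\tilde F(a^i)\|^2\le C(\ln s)^ks^{-1/k}.$$
The matrix $W=\sum_i\tilde F(a^i)\tilde F(a^i)^{\mathsf T}$ has $\|\mathbb EW\|=s\sigma_{R+1}^2\le Cs^{-1/k}$. Thus (R4) gives
$$\mathbb E\|W\|\le C(\ln s)^{k+1}s^{-1/k}.$$

Given the points $a^i$, the vector $\sum_ig_i\tilde F(a^i)$ is Gaussian with covariance $W\preceq\|W\|I$. Jensen's inequality therefore gives
$$\mathbb Eh_{K'}\Big(\sum_ig_i\tilde F(a^i)\Big)\le\mathbb E\|W\|^{1/2}\cdot\mathbb Eh_{K'}(G)\le Cn(\ln s)^{(k+7)/2}s^{-1/(2k)}.\tag{4.8}$$

Finally, write $z\in K$ as $\bar z+\sum_{i\le R}t_if_i+\langle t,\tilde F\rangle$ with $t\in K'$. The first term contributes zero to $\Gamma$. The second has $L^2$ norm at most $\|z-\bar z\|_2\le2\cdot3^k$, so (4.5) applies to it. The third is covered by (4.8). With (4.4), we obtain
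$$\frac s6\le\frac s{12}+Cn(\ln s)^{(k+7)/2}s^{-1/(2k)}.\qquad\square$$

PROOF OF THEOREM 3.6. Let $s=\lfloor c_0N\rfloor$, with a small absolute constant $c_0<1/8$, and draw $a^1,\dots,a^s$ independently and uniformly. Put $\xi_l=(2a^i_l-1)_{i\le s}$. Let $\xi_l'$ be a uniformly random rearrangement of $\xi_l$, independently for each $l$. Define $a^{s+1},\dots,a^{2s}$ by requiring that the vectors in Lemma 4.5 are $c_l=(\xi_l,-\xi_l')$.

The $c_l$ are independent, centered and orthogonal to $\mathbf 1$. Each half of $c_l$ is a vector of independent signs, so their subgaussian norm is bounded by an absolute constant. For $h=(h',h'')\perp\mathbf 1$,
$$\mathbb E\langle c_l,h\rangle^2=\|h\|^2+\frac2s\Big(\sum_ih_i'\Big)^2\in\big[\|h\|^2,\ 2\|h\|^2\big].$$
Apply (R5) on $\mathbf 1^\perp$, after normalizing the covariance. Since $N/4>2s$, condition (4.3) holds with probability at least $1/2$. So, with at least this probability, $a^1,\dots,a^s$ lie in the $2s$-point support of a projectable local maximizer.

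Part (i) now follows from Lemma 4.1(a) and Proposition 4.6.

For (ii), we use the counting argument familiar from coin-weighing problems. Each support of size $2s$ accounts for at most $(2s)^s$ tuples $(a^1,\dots,a^s)$. There are therefore at least $2^{sN-1}/(2s)^s$ such supports $\Sigma$.

Choose a basis of $L(\mathcal F^*)$ consisting of $1$ and $n=\dim\mathcal F^*$ indicator functions. The sums of these functions over $\Sigma$ determine $\Sigma$. Indeed, if $\Sigma'$ has the same sums, then the nonnegative function in $L(\mathcal F^*)$ with zero set $\Sigma$ sums to zero over $\Sigma'$, so $\Sigma'=\Sigma$. Consequently
$$(2s+1)^n\ge2^{sN-1}/(2s)^s,$$
which gives $n\ge cN^2/\ln N$. □
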